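\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TS}{\mathbb{R}_{\ge 0}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A Fixed-Threshold Proof of the Meta-PAC Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that is adapted to new tasks should come with prediction sets that are reliable on most of those tasks. Park, Dobriban, Lee, and Bastani proved that their Meta-PS algorithm provides such sets. Their proof applies the classical theorem on tolerance regions at two levels, and joins the levels through an auxiliary sample and a union bound. We give a simpler, self-contained proof that follows one fixed bad threshold through the algorithm. It uses an elementary binomial bound, one conditioning, and one monotone limit. It covers the theorem in full, including tied scores and arbitrary PAC subroutines. It also shows that the fraction of failing tasks is at most $\alpha/(2-\alpha)$ rather than $\alpha$, which is the best constant valid for all sample sizes.
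\end{abstract}

\section{Introduction}

Prediction sets express uncertainty by returning several plausible labels. In meta learning, they have to be calibrated on one collection of tasks and then used on others. For example, a diagnostic model may be calibrated at many hospitals and then adapted to a new hospital from a handful of records. A useful guarantee says that, with confidence $1-\delta$ in the calibration, the error rate is at most $\ep$ at all but a fraction $\alpha$ of new hospitals.

Park, Dobriban, Lee, and Bastani~\cite{park2022meta} introduced this \emph{meta-PAC} guarantee. Their main theorem says that it is achieved by Meta-PS, an algorithm that computes a score threshold for each calibration task and then computes a threshold of these thresholds. To prove it, they equip the test task with a calibration set that the algorithm never sees. They then compare three random quantities: the output, the threshold this extra set would have produced, and the supremum of the correct thresholds for the test task. Each of the two comparisons invokes the validity theorem for PAC prediction sets.

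We propose to fix the threshold first. Suppose that a given number $\tau$ is too large for more than a fraction $\alpha$ of hospitals. A calibration hospital is of this kind with probability more than $\alpha$, and if so, its data reject $\tau$ with probability at least $1-\alpha/2$. Thus, the hospitals reject $\tau$ independently, each with probability more than $\alpha(1-\alpha/2)\ge\alpha/2$. The second stage is a binomial test for a rate above $\alpha/2$, so it lets $\tau$ through with probability at most $\delta$. Since the bad thresholds form a half-line, a monotone limit completes the proof. Appendix~\ref{app:proof} gives the full argument, which relies on no result about prediction sets.

\section{Related Work}

\textbf{PAC prediction sets.}
For a single task, the PAC guarantee goes back to the tolerance limits of Wilks~\cite{wilks1941}. Vovk~\cite[Proposition~2b]{vovk2013} proves it for arbitrary score distributions, and Park et al.~\cite{park2020} give the learning-theoretic formulation. Vovk's proof locates a population quantile, accounts for a possible atom there, and bounds a binomial tail. We need only the last of these steps. In particular, our Lemma~\ref{lem:reject} is the validity of the Clopper--Pearson bound~\cite{clopper1934} in a convenient form; it is classical, and we include its proof.

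\textbf{Prediction across tasks.}
The closest work is~\cite{park2022meta}, from which we take the problem, the algorithm, and most of the notation. We know of no other proof of its main theorem. Fisch et al.~\cite{fisch2021} and Dunn et al.~\cite{dunn2022} obtain coverage on average over a new task; the double conformal method of the latter also divides its error budget between two levels. Quantiles of quantiles are analyzed by Duchi et al.~\cite{duchi2024}, who cover a fraction of a finite sample from a new environment, and by Humbert et al.~\cite{humbert2024}, whose groups share one distribution. Schnitzer et al.~\cite{schnitzer2026} combine per-task confidence bounds to certify a policy at a given performance level.

\textbf{Nested tests and monotone risks.}
Both ideas in our proof have precedents. In statistical model checking, Younes and Simmons~\cite{younes2006} feed the verdicts of an inner test to an outer test, and account for the inner error multiplicatively; see also~\cite[Section~4.2]{legay2010}. Our inequality~\eqref{eq:product} is of this type. Bates et al.~\cite{bates2021} use monotonicity to turn a bound for each fixed threshold into a bound for a data-dependent one. Our contribution is to show that these two ideas give the meta-PAC theorem directly, and with the sharp constant.

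\section{Background}

\subsection{PAC Prediction Sets}

A score function $f:\mathcal X\times\mathcal Y\to\TS$ and a threshold $\tau\in\TS$ determine the prediction set $F_\tau(x)=\{y: f(x,y)\ge\tau\}$. This set misses a label exactly when its score is below $\tau$.

\begin{definition}\label{def:pac}
A threshold $\tau$ is \emph{$a$-correct} for a distribution $p$ if $\Prob_{(X,Y)\sim p}\{f(X,Y)<\tau\}\le a$. An estimator is \emph{$(a,b)$-PAC} for $p$ if, given an i.i.d.\ sample from $p$, it returns an $a$-correct threshold with probability at least $1-b$.
\end{definition}

If $\tau$ is not $a$-correct, then neither is any larger threshold. The standard estimator, \textsc{PS-Binom}, raises the threshold for as long as the number of sample scores below it passes a binomial test. We write $\hat\gamma_{a,b}(v_1,\dots,v_m)$ for its output on scores $v_1,\dots,v_m$; see Appendix~\ref{app:alg} for the definition. We do not assume that it is PAC.

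\subsection{Meta Learning}

A task $\theta$ is drawn from a distribution $p_\pi$, and has its own distribution $p_\theta$ on $\mathcal X\times\mathcal Y$. Given an adaptation set $A\sim p_\theta^t$, a meta-learned model produces a score function $f^A(x,y)=f(A,x,y)\ge0$. The model $f$ is trained on separate data and is regarded as fixed. Taking $t=0$ gives the problem without adaptation. We assume only that $f$ is measurable and that $\theta\mapsto p_\theta$ is a probability kernel.

\section{Meta PAC Prediction Sets}

We recall the problem and the algorithm of~\cite{park2022meta}, and then state the guarantee.

\subsection{Setup and Problem}

\textbf{Setup.}
The calibration data come from $N$ i.i.d.\ triples $(\theta_i,A_i,S_i)$. Here $\theta_i\sim p_\pi$, and given $\theta_i$, the sets $A_i\sim p_{\theta_i}^t$ and $S_i=((X_{ij},Y_{ij}))_{j=1}^n\sim p_{\theta_i}^n$ are independent. The test pair $(\theta,A)$ has the same law as $(\theta_1,A_1)$ and is independent of these triples.

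\textbf{Problem.}
Write $T_\ep(\theta,A)$ for the set of thresholds that are $\ep$-correct for $p_\theta$ under the score $f^A$. The fraction of adapted tasks on which a threshold $\tau$ fails is
\[
R(\tau)=\Prob_{\theta,A}\{\tau\notin T_\ep(\theta,A)\}.
\]
This is a deterministic, nondecreasing function of $\tau$. In terms of $R$, the definition in~\cite{park2022meta} reads as follows.

\begin{definition}
An estimator $\hat\tau$ computed from $(S_i,A_i)_{i=1}^N$ is \emph{$(\ep,\alpha,\delta)$-mPAC} for $p_\pi$ if
\[
\Prob\{R(\hat\tau)\le\alpha\}\ge1-\delta .
\]
\end{definition}

The requirement is vacuous if $\ep$, $\alpha$, or $\delta$ equals one, so we take all error levels in $[0,1)$.

\subsection{Algorithm}

\textbf{Meta calibration.}
Given two internal levels $\beta$ and $\eta$, Meta-PS computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\tau_i&=\hat\gamma_{\ep,\beta}\big(f^{A_i}(X_{i1},Y_{i1}),\dots,f^{A_i}(X_{in},Y_{in})\big),\qquad i=1,\dots,N,\\
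\hat\tau&=\hat\gamma_{\eta,\delta}(\tau_1,\dots,\tau_N).
\end{aligned}
\end{equation}
Algorithm~1 of~\cite{park2022meta} is the case $\beta=\eta=\alpha/2$. There, the second call receives labeled examples $(\tau_i,1)$ whose scores are defined to be $\tau_i$, which is the same computation.

\textbf{Adaptation and inference.}
On a new task with adaptation set $A$, the prediction for $x$ is $\{y:f^A(x,y)\ge\hat\tau\}$.

\subsection{Theory}

The following result contains the main theorem of~\cite{park2022meta}; it is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
If $\eta\le(1-\beta)\alpha$, then the estimator $\hat\tau$ in~\eqref{eq:alg} is $(\ep,\alpha,\delta)$-mPAC for every $p_\pi$, every $f$, and all $n,N\ge1$ and $t\ge0$. In particular, this holds for $\beta=\eta=\alpha/2$. The conclusion remains true if \textsc{PS-Binom} is replaced, at either stage, by any PAC estimator with the same parameters.
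\end{theorem}

Informally, each stage amplifies evidence against a fixed threshold. If each input of $\hat\gamma_{a,b}$ falls below $\tau$ with probability more than $a$, then the output falls below $\tau$ with probability at least $1-b$. The conclusion has the same form as the hypothesis, so the two stages compose directly.

The original choice $\beta=\eta=\alpha/2$ meets the condition with room to spare. Since $\alpha/2=(1-\alpha/2)\cdot\alpha/(2-\alpha)$, the unmodified algorithm is in fact $(\ep,\alpha/(2-\alpha),\delta)$-mPAC. At $\alpha=0.1$, the bound on the fraction of failing tasks improves from $1/10$ to $1/19$. Appendix~\ref{app:disc} shows that this is sharp.

\section{Conclusion}

The meta-PAC guarantee follows from composing two binomial tests at a fixed threshold, and passing to the random threshold once, at the end. The same argument identifies the exact condition on the internal levels under which the guarantee holds for all sample sizes. As in~\cite{park2022meta}, the tasks must be i.i.d.; the result says nothing about a shift in the task distribution.

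\appendix

\section{PAC Prediction Sets Algorithm}\label{app:alg}

We recall \textsc{PS-Binom} from~\cite[Appendix~B]{park2022meta}. Let $\Bin(k;m,q)$ be the probability of at most $k$ successes in $m$ independent trials with success probability $q$. Given levels $a,b\in[0,1)$, a count $k\in\{0,\dots,m\}$ \emph{passes} if its Clopper--Pearson bound is at most $a$, that is, if
\begin{equation}\label{eq:pass}
\inf\big(\{q\in[0,1]:\Bin(k;m,q)\le b\}\cup\{1\}\big)\le a .
\end{equation}
For scores $v_1,\dots,v_m\ge0$, let $K(\tau)=\#\{j:v_j<\tau\}$. The algorithm scans candidate thresholds upward while $K(\tau)$ passes. Its output $\hat\gamma_{a,b}$ is the last threshold accepted, or $0$ if none is accepted.

The candidates may form a grid or all of $\TS$. In the second case the output is still well defined, because $K$ is a left-continuous step function and the count $m$ never passes. The proof of Theorem~\ref{thm:main} uses only that \emph{either $\hat\gamma_{a,b}=0$ or $K(\hat\gamma_{a,b})$ passes}.

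\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lemma}\label{lem:reject}
Let $V_1,\dots,V_m\ge0$ be i.i.d., let $\hat\gamma=\hat\gamma_{a,b}(V_1,\dots,V_m)$, and fix $\tau\in\TS$. Then
\[
\Prob\{V_1<\tau\}>a\quad\Longrightarrow\quad\Prob\{\hat\gamma<\tau\}\ge1-b .
\]
The same implication holds for any $(a,b)$-PAC estimator.
\end{lemma}

\begin{proof}
Let $p=\Prob\{V_1<\tau\}>a$, and note that this forces $\tau>0$. If no count passes, then $\hat\gamma=0<\tau$. Otherwise, let $k$ be the largest passing count. By~\eqref{eq:pass}, some $q<p$ satisfies $\Bin(k;m,q)\le b$. If $\hat\gamma\ge\tau$, then $K(\hat\gamma)$ passes, so $K(\tau)\le K(\hat\gamma)\le k$. Since $K(\tau)$ is binomial with parameters $m$ and $p$,
\[
\Prob\{\hat\gamma\ge\tau\}\le\Bin(k;m,p)\le\Bin(k;m,q)\le b .
\]
The middle inequality holds because, among $m$ independent uniform variables on $[0,1]$, at least as many lie below $p$ as below $q$.

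For a PAC estimator the implication is immediate from Definition~\ref{def:pac}, since every $a$-correct threshold is below $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\{\tau\in\TS:R(\tau)>\alpha\}$ be the set of bad thresholds. We must show that $\Prob\{\hat\tau\in B\}\le\delta$, and we may assume that $B$ is nonempty.

First, fix $\tau\in B$. The event $\tau\notin T_\ep(\theta_i,A_i)$ has probability $R(\tau)$. Conditionally on any $(\theta_i,A_i)$ in this event, the $n$ scores of task $i$ are i.i.d., and each is below $\tau$ with probability more than $\ep$. By Lemma~\ref{lem:reject}, $\tau_i<\tau$ with conditional probability at least $1-\beta$. Thus,
\begin{equation}\label{eq:product}
\Prob\{\tau_i<\tau\}\;\ge\;(1-\beta)R(\tau)\;>\;(1-\beta)\alpha\;\ge\;\eta .
\end{equation}

Next, $\tau_1,\dots,\tau_N$ are i.i.d., so~\eqref{eq:product} is the hypothesis of Lemma~\ref{lem:reject} for the second stage. Hence $\Prob\{\hat\tau\ge\tau\}\le\delta$ for every $\tau\in B$.

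Finally, $R$ is nondecreasing, so $B$ is a half-line. Whether it is open or closed, we can write $B=\bigcup_j[u_j,\infty)$ with $u_1\ge u_2\ge\cdots$ in $B$. The union is increasing, and therefore
\[
\Prob\{\hat\tau\in B\}=\lim_{j\to\infty}\Prob\{\hat\tau\ge u_j\}\le\delta .\qedhere
\]
\end{proof}

\section{Discussion}\label{app:disc}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\textbf{On what is simplified.}
The proof in~\cite[Appendix~C]{park2022meta} takes the PAC property of \textsc{PS-Binom} as given. The table compares our proof with that one, completed by the proof of the PAC property in~\cite{vovk2013}.

\begin{center}\small
\begin{tabular}{p{0.25\linewidth}p{0.43\linewidth}p{0.21\linewidth}}
\toprule
Step & Earlier proof & Appendix~\ref{app:proof}\\
\midrule
Testing one threshold & Binomial tail bound & The same\\[3pt]
Passing to a random threshold & Population quantile with a possible atom, used at both levels & One monotone limit\\[3pt]
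Joining the levels & Auxiliary calibration set for the test task, union bound, removal of the auxiliary set & One conditioning\\[3pt]
Concluding correctness & Comparison with $\sup T_\ep(\theta,A)$, which needs the supremum to be attained & Not needed\\
\bottomrule
\end{tabular}
\end{center}

If the PAC property is granted, as it is in~\cite{park2022meta}, then our proof reduces to~\eqref{eq:product} alone. That line says that no bad threshold is $\eta$-correct for the distribution of the $\tau_i$, so the second stage returns one with probability at most $\delta$.

\textbf{On the sharpness of the condition.}
The condition $\eta\le(1-\beta)\alpha$ cannot be relaxed without restricting the sample sizes or the distributions.

\begin{proposition}
Let $\ep,\alpha,\delta,\beta,\eta\in(0,1)$ satisfy $\eta>(1-\beta)\alpha$, and run~\eqref{eq:alg} with $1$ among the candidate thresholds. For every sufficiently large $n$, there are $f$ and $p_\pi$ such that $\Prob\{R(\hat\tau)>\alpha\}\to1$ as $N\to\infty$.
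\end{proposition}

\begin{proof}
Since $\Bin(k;m,q)$ is continuous and nonincreasing in $q$, a count $k$ passes if and only if $\Bin(k;m,a)\le b$. On scores in $\{0,1\}$, \textsc{PS-Binom} therefore returns $1$ if the number of zeros passes, and $0$ otherwise.

For large $n$, let $k_n$ be the largest count with $\Bin(k_n;n,\ep)\le\beta$. The largest atom of the binomial law tends to zero, so $\Bin(k_n;n,\ep)\to\beta$. Thus, for each large $n$, we can choose $\alpha'\in(\alpha,1)$ and $\ep'\in(\ep,1)$ such that
\[
p:=\alpha'\big(1-\Bin(k_n;n,\ep')\big)<\eta .
\]
Take $\mathcal Y=\{0,1\}$ and $f^A(x,y)=y$. With probability $\alpha'$, let the task have $\Prob\{Y=0\}=\ep'$; otherwise, let it have $Y=1$ surely. Then $R(1)=\alpha'>\alpha$, and each $\tau_i$ equals $0$ with probability $p$ and $1$ otherwise.

Fix $c\in(p,\eta)$. By the law of large numbers, at most $cN$ of the $\tau_i$ are zero with probability tending to one. By the same law, $\Bin(\lfloor cN\rfloor;N,\eta)\to0$, so all counts up to $cN$ pass the second test once $N$ is large. Hence $\Prob\{\hat\tau=1\}\to1$.
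\end{proof}

\end{document}
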